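# Consensusability of Continuous-Time Multi-Agent Systems With Random Intentional Delays: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear average consensus over a connected undirected graph with $n$ agents, unit weights, maximum degree $d$ and symmetric constant link delays. The classical latency threshold $\pi/(2\lambda_{\max})$ has order $1/d$. We ask how far it can be moved if every link may lengthen its own delay by a wait that is drawn once at random. The latencies are unknown, do not depend on the draw, and may be raised by a common offset. For a failure probability $\delta\le 1/n$, the largest tolerable latency is, up to absolute constants,

$$1\big/\min\{d,\sqrt{d\ln(1/\delta)}\}$$

on every such graph. For $\ln(1/\delta)\le d$, this order is attained by an explicit rule whose convergence rate is at least a constant times $\min\{1,\lambda_2\}$. Hence, when $d$ exceeds a large constant times $\ln n$, consensus is possible although every link is antagonistic in the delay-embedded signed Laplacian. Deterministic waits improve the classical threshold by a factor of at most four.

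## I. Introduction

Delays limit the size of the hubs that a consensus network can contain. An agent with many neighbors adds up many outdated corrections, overshoots, and can destabilize the whole network. The known results on this effect fall into three groups.

1) *Delays as a disturbance.* Average consensus holds for all constant symmetric delays in $[0,h]$ if and only if $h<\pi/(2\lambda_{\max})$, where $\lambda_{\max}$ is the largest Laplacian eigenvalue. This is due to Olfati-Saber and Murray [2] for identical delays and to Bliman and Ferrari-Trecate [3] for heterogeneous ones. Song, Xue, Hou, Lu and Liu [1] use the same number as a dividing line for individual links. In their delay-embedded signed Laplacian, links beyond the line are antagonistic, and consensus is certified when the cooperative links outweigh them.

2) *Retuning the couplings.* The threshold can be raised by reducing the weights or the communication rate [4], or by optimizing heterogeneous gains [5]. Scaling the weights down slows the slowest mode by the same factor.

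3) *Helpful delays.* An intentional delay can benefit second-order agents [6]. Distributed delays can enlarge stability regions [7], and consensus under gamma-distributed delays is analyzed in [8]. Random delays have been studied in large linear systems and coupled maps [9], [10]. A three-agent simulation in [3] reaches consensus with one link beyond the threshold. To our knowledge, none of these works improves the order $1/\lambda_{\max}$ for the protocol of [1]–[3] with its weights unchanged.

The authors of [1] remark that their test cannot capture the benefit of intentional delays. This raises a quantitative question: *how far can the dividing line be moved by adding delay and changing nothing else?* We make three contributions.

First, we give a rule by which each link draws one constant wait, independently of the other links (Theorem 1). On a connected unit-weight graph with $d\ge\ln n$, it tolerates latencies of order $1/\sqrt{d\ln n}$ with probability $1-1/n$. The latencies may be arbitrary within this bound, provided they do not depend on the draw. The convergence rate is at least a constant times $\min\{1,\lambda_2\}$. A version holds for all weights in $(0,1]$.

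Second, for unit weights and every failure probability $\delta\le1/n$, we determine the best tolerable latency up to absolute constants (Theorem 2). The upper bound covers all rules, including those with correlated or very long waits. It uses the requirement that consensus survive a common increase of the latencies.

Third, we show that dropping this requirement gains at most a factor $O(\ln n)$, for unit weights, large $n$ and $\delta=n^{-3}$ (Theorem 3). We also show that randomness is necessary (Proposition 1).

The results concern orders of growth. The constants are not optimized, and there is a gain only when $d$ is large compared with $\ln(1/\delta)$.

Section II formulates the problem. Section III analyzes the waiting rule, and Section IV proves the upper bounds. Section V gives examples, and Section VI concludes.

## II. Problem formulation

### A. Basic notations

The imaginary unit is $\mathrm j$, the $i$-th unit vector is $\mathbf e_i$, and $\mathbf 1$ is an all-ones vector. The spectral radius is $\rho(\cdot)$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. The letters $c,C$ denote positive absolute constants that may change from line to line.

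### B. Graph notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and weights $0<a_e\le1$. For $e=(i,j)$, put $b_e=\mathbf e_i-\mathbf e_j$. The Laplacian $L_0=\sum_e a_eb_eb_e^T$ has smallest positive eigenvalue $\lambda_2$ and largest eigenvalue $\lambda_{\max}$. Put

$$d_i=\sum\nolimits_j a_{ij},\qquad d=\max_i d_i,\qquad \gamma=\min\{1,\lambda_2\},\qquad \mathcal X=\{x\in\mathbb C^n:\mathbf 1^Tx=0\}.$$

Then $d\le\lambda_{\max}\le2d$. For unit weights, $\lambda_2\ge n^{-2}$ [11].

### C. Consensus with intentional delays

We consider the protocol of [1]–[3],

$$\dot x_i(t)=\sum\nolimits_j a_{ij}\big(x_j(t-\tau_{ij})-x_i(t-\tau_{ij})\big),\qquad \tau_{ij}=\tau_{ji}\ge0. \tag{1}$$

It preserves the average of the states. Its characteristic matrix is

$$H_\tau(s)=sI+\sum\nolimits_e a_e\mathrm e^{-\tau_es}b_eb_e^T .$$

We use a standard fact on retarded equations [12]. System (1) reaches average consensus from every continuous initial history if and only if $H_\tau(s)$ is invertible on $\mathcal X$ for all $\operatorname{Re}s\ge0$. If this holds for all $\operatorname{Re}s\ge-r$, the disagreement is $O(\mathrm e^{-rt})$, and we say that consensus is reached *at rate* $r$.

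Each link has an unknown *latency* $\ell_e$, to which it may add a *wait* $p_e\ge0$. The waits are drawn once and then stay constant.

**Definition 1.** A *waiting rule* is a probability law for $p\in[0,\infty)^{\mathcal E}$. It may depend on the graph, but not on $\ell$. It *tolerates $h$ with risk $\delta$* if, for every $\ell\in[0,h]^{\mathcal E}$, the following event has probability at least $1-\delta$:

> System (1) reaches average consensus under $\tau=p+\ell+\xi\mathbf 1$ for every $\xi\ge0$ such that $\ell+\xi\mathbf 1\in[0,h]^{\mathcal E}$.

The supremum of such $h$ over all rules is denoted by $h^*(\mathcal G,\delta)$.

**Remark 1.** The offset $\xi$ expresses the usual delay-margin requirement that a uniform slowdown within the allowed range be harmless. For $p=0$, the supremum of the tolerated $h$ is exactly $\pi/(2\lambda_{\max})$ [3, Theorem 5].

## III. The mean Laplacian and its fluctuation

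### A. The waiting rule

Let $M$ be a large absolute constant, to be fixed at the end of the proof of Theorem 1. In Lemmas 1–4 and in that proof, the implied constants do not depend on $M$. Given $0<\delta<1$, take an integer $k\ge\max\{3,\ln(n/(\gamma\delta))\}$ and set

$$K=Mk,\qquad \omega_i=\sqrt{K(d_i+K)},\qquad \Omega=\sqrt{K(d+K)},\qquad h_0=\frac1{M\Omega},\qquad r=\frac\gamma M .$$

**Definition 2 (Four-scale rule).** The links draw their waits independently. Link $e=(i,j)$ uses the density

$$f_e(p)=\nu_e\sum\nolimits_{\alpha}(1-\alpha p)_+^2,\qquad p\ge0,$$

where $\alpha$ runs through the four numbers $K,\omega_i,\omega_j,\Omega$, and $\nu_e=3/\sum_\alpha\alpha^{-1}$.

Thus $3K/4\le\nu_e\le3K$. The density is nonincreasing and supported on $[0,1/K]$, and $f_e(0)\le12K$.

The motivation is as follows. At a frequency $\omega\gg K$, the phases of the $d$ links at a hub nearly cancel. Their sum has mean of order $Kd/\omega$, which moves the crossover frequency from $d$ down to $\sqrt{Kd}$. The scales $\omega_i,\omega_j$ damp the resonances of the two endpoints, and the scale $\Omega$ absorbs the latencies.

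Put $z_e=\mathrm e^{-sp_e}$, $y_e(s)=\mathbb Ez_e$ and $\tilde z_e=z_e-y_e$. Define the mean characteristic matrix

$$\bar H(s)=sI+\sum\nolimits_e a_ey_e(s)b_eb_e^T .$$

In Lemmas 1, 2 and 4, $s$ lies in the strip $-2r\le\operatorname{Re}s\le0$, and $\omega=\operatorname{Im}s\ge0$.

**Lemma 1.** We have

$$\operatorname{Re}y_e\asymp g_e:=K\sum_\alpha\frac{\alpha}{\alpha^2+\omega^2},\qquad |y_e|\asymp\operatorname{Re}y_e-\operatorname{Im}y_e\asymp\frac K{K+\omega}. \tag{2}$$

If $\omega>0$, then $|y_e(ls)|\lesssim K/(l\omega)$ for $1\le l\le k$. Moreover, $\operatorname{Re}y_e>0$ on the closed right half plane.

*Proof.* Write $y_e(s)=\nu_e\sum_\alpha\alpha^{-1}\varphi(s/\alpha)$, where $\varphi(w)=\int_0^1(1-t)^2\mathrm e^{-wt}dt$. For $v>0$,

$$\operatorname{Re}\varphi(\mathrm jv)=\frac{2(v-\sin v)}{v^3}\asymp\frac1{1+v^2},\qquad -\operatorname{Im}\varphi(\mathrm jv)=\frac1v-\frac{2(1-\cos v)}{v^3}\asymp\frac v{1+v^2}.$$

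For $\operatorname{Re}w\ge-1$, integration by parts gives $|\varphi(w)|\lesssim(1+|w|)^{-1}$ and $|\varphi'(w)|\lesssim(1+|w|)^{-2}$. A horizontal shift by at most $1/K$ therefore changes $\varphi(\mathrm jv)$ by $O(K^{-1}(1+v^2)^{-1})$. Summing over $\alpha$ gives (2) for large $M$.

The bound on $y_e(ls)$ follows because $\operatorname{Re}(ls/\alpha)\ge-1$. The last claim follows from the minimum principle for $\operatorname{Re}\varphi$, since $\varphi$ tends to zero at infinity in the right half plane. ∎

### B. Analysis of the fluctuation

The next lemma says that at high frequency $z_e$ is nearly uniform in phase.

**Lemma 2.** Put $u=C\min\{1,|s|/K\}$ and $\kappa=C\min\{|s|/K,K/\omega\}$, with a suitable $C$. For every polynomial $P$ of degree less than $k$,

$$|\tilde z_e|\le u,\qquad |\mathbb E[\tilde z_eP(z_e)]|\le\kappa\big(\mathbb E|P(z_e)-\mathbb EP(z_e)|^2\big)^{1/2}. \tag{3}$$

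*Proof.* The first bound holds because $0\le p_e\le1/K$. By Cauchy–Schwarz, it implies the second when $\omega\le200K$.

Let $\omega>200K$, and write $Q=P-\mathbb EP(z_e)=\sum_{l<k}c_lz^l$. Lemma 1 gives

$$|\mathbb E[\tilde z_eP(z_e)]|=\Big|\sum\nolimits_l c_ly_e((l+1)s)\Big|\lesssim(K/\omega)\|c\|_2 .$$

It remains to show $\mathbb E|Q(z_e)|^2\gtrsim\|c\|_2^2$. Put $\sigma=-\operatorname{Re}s\in[0,1]$ and $T=2\pi/\omega$. For $p=mT+t$, with an integer $m\ge0$ and $0\le t\le T$,

$$Q(\mathrm e^{-sp})=\sum\nolimits_l c_l'\,\mathrm e^{l\sigma t}\mathrm e^{-\mathrm jl\omega t},\qquad c'_l=c_l\mathrm e^{l\sigma mT}.$$

Expand $\mathrm e^{l\sigma t}$ in its power series and apply Parseval's identity to each term. The root mean square of $Q$ over this period is then at least $(2-\mathrm e^{k\sigma T})\|c'\|_2\ge\|c\|_2/2$. Since $f_e$ is nonincreasing,

$$\sum_{m\ge0}T\min_{[mT,(m+1)T]}f_e\ge1-Tf_e(0)\ge\tfrac12 .$$

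Hence $\mathbb E|Q(z_e)|^2\ge\|c\|_2^2/8$. ∎

We control the spectral radius of the fluctuation through its powers, as is usual for non-Hermitian random matrices [13]. The proof below uses the Efron–Stein decomposition [14]. Its split into a column term and a row term follows the operator Khintchine inequalities [15]. What matters here is that the row term carries the small factor $\kappa$.

**Lemma 3.** Let the $z_e$ be independent and satisfy (3). Let $A_0$ and $A_e$ be fixed operators on a finite-dimensional Hilbert space, and let $X=A_0+\sum_e\tilde z_eA_e$. Then $\mathbb E\|X^kv\|^2\le\Lambda^{2k}\|v\|^2$ for every $v$, where

$$\Lambda=\|A_0\|+\sqrt k\,u\Big\|\sum\nolimits_eA_e^*A_e\Big\|^{1/2}+\sqrt k\,\kappa\Big\|\sum\nolimits_eA_eA_e^*\Big\|^{1/2}.$$

*Proof.* Let $\mathcal P_m$ be the space of vector-valued polynomials of total degree at most $m$ in the variables $z_e$, with the norm $\|F\|_2^2=\mathbb E\|F\|^2$. Let $E_e$ be expectation over $z_e$, and let $D_e=I-E_e$.

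The $D_e$ are commuting orthogonal projections on $\mathcal P_m$. A product of $m+1$ distinct ones vanishes, since a monomial involves at most $m$ variables. Therefore, for $F,F_e\in\mathcal P_m$,

$$\sum\nolimits_e\|D_eF\|_2^2\le m\|F\|_2^2,\qquad \Big\|\sum\nolimits_eD_eF_e\Big\|_2^2\le m\sum\nolimits_e\|F_e\|_2^2 , \tag{4}$$

where the second inequality is dual to the first.

For $F\in\mathcal P_{k-1}$, write

$$XF=A_0F+\sum\nolimits_eD_e(\tilde z_eA_eF)+\sum\nolimits_eA_eE_e(\tilde z_eF).$$

By (4), the squared norm of the second term is at most $ku^2\|\sum_e A_e^*A_e\|\,\|F\|_2^2$.

Applying (3) to each coordinate, with the other variables fixed, gives $\|E_e(\tilde z_eF)\|_2\le\kappa\|D_eF\|_2$. By (4), the squared norm of the third term is at most $k\kappa^2\|\sum_e A_eA_e^*\|\,\|F\|_2^2$.

Thus $\|XF\|_2\le\Lambda\|F\|_2$. Apply this successively to $F=v,Xv,\dots,X^{k-1}v$. ∎

### C. Analysis of the mean network

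We use a different norm in each of three frequency bands. With an absolute constant $C_0\ge200$ chosen below, define $\beta$ and $w_e$ as follows.

| Band | Range | $\beta$ | $w_e$ |
|---|---|---|---|
| Low | $\omega\le200K$ | $r+\omega$ | $1$ |
| Middle | $200K<\omega\le C_0\Omega$ | $K$ | $g_e$ |
| High | $\omega>C_0\Omega$ | $\omega$ | $\omega/(d+K)$ |

Put $W=\beta I+\sum_ea_ew_eb_eb_e^T$ and $\|x\|_W^2=x^*Wx$.

**Lemma 4.** The matrix $\bar H=\bar H(s)$ is invertible on $\mathcal X$, and

$$\|\bar H^{-1}f\|_W\lesssim\sup\{|x^*f|:\|x\|_W\le1\},\qquad f\in\mathcal X. \tag{5}$$

Moreover, for every link,

$$\text{(a) }\ h_0|s||y_e|\lesssim\frac{w_e}M,\qquad \text{(b) }\ ku^2\|\bar H^{-1}b_e\|_W^2\lesssim\frac{w_e}M,\qquad \text{(c) }\ \frac{k\kappa^2}\beta\lesssim\frac{w_e}M .$$

*Proof.* *Step 1: invertibility and (5).* It suffices to find $|\theta|\le2$ such that $\operatorname{Re}(\theta x^*\bar Hx)\gtrsim\|x\|_W^2$ on $\mathcal X$. Let $\eta$ be a small absolute constant.

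In the low band, take $\theta=1-\mathrm j\eta$. By (2), $\operatorname{Re}(\theta y_e)\gtrsim1$. Also $\operatorname{Re}(\theta s)\ge\eta\omega-2r$, and $x^*L_0x\ge Mr\|x\|^2$ on $\mathcal X$. The claim follows for large $M$.

In the middle band, take $\theta=1-\mathrm j\eta K/\omega$. Then $\operatorname{Re}(\theta s)\ge\eta K-1\gtrsim K$. Since $g_e\gtrsim K^2/\omega^2$,

$$\operatorname{Re}(\theta y_e)\ge cg_e-C\eta K^2/\omega^2\gtrsim g_e .$$

In this band the estimate, and hence (5), holds on all of $\mathbb C^n$.

In the high band, take $\theta=-\mathrm j$. For $C_0$ large,

$$\operatorname{Re}(\theta x^*\bar Hx)\ge(\omega-CKd/\omega)\|x\|^2\ge\omega\|x\|^2/2,$$

while $W\preceq3\omega I$.

*Step 2: all estimates except (b) in the middle band.* In each band $w_e\gtrsim K/\Omega$, and (2) gives $|s||y_e|\lesssim K$. This proves (a).

By (5), $\|\bar H^{-1}b_e\|_W^2\lesssim1/\beta$. In the low band, the left sides of (b) and (c) are therefore $\lesssim k|s|/K^2\lesssim1/M$. In the high band they are $\lesssim k/\omega\le K/(M\Omega)$. In the middle band, $k\kappa^2/\beta\lesssim K^2/(M\omega^2)\lesssim g_e/M$.

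*Step 3: (b) in the middle band.* Since $\omega_i$ and $\omega_j$ are scales of $e=(i,j)$, it suffices to prove that, for every node $i$,

$$\|\bar H^{-1}\mathbf e_i\|_W^2\lesssim\frac{\omega_i}{\omega_i^2+\omega^2}. \tag{6}$$

Write $\bar H_{ii}=s+Y$, where $Y=\sum_ja_{ij}y_{ij}$. By (2), $|Y|\asymp Kd_i/\omega$.

If $|Y|\le|s|/2$ or $|Y|\ge2|s|$, then $|\bar H_{ii}|\gtrsim|s|+|Y|$. Otherwise $Kd_i\asymp\omega^2$, so $\omega_i\asymp\omega$, and

$$\operatorname{Re}\bar H_{ii}\ge c\,\frac{Kd_i\,\omega_i}{\omega_i^2+\omega^2}-1\gtrsim\omega .$$

Since $K\le\omega$, in all cases

$$|\bar H_{ii}|\gtrsim(\omega^2+\omega_i^2)/\omega . \tag{7}$$

Next, $\bar H\mathbf e_i=\bar H_{ii}\mathbf e_i-q$, where $q_j=a_{ij}y_{ij}$ for the neighbors $j$ of $i$ and $q_j=0$ otherwise. Hence

$$\bar H^{-1}\mathbf e_i=(\mathbf e_i+\bar H^{-1}q)/\bar H_{ii}.$$

As $g_e\le2K/\omega$, we have $\|\mathbf e_i\|_W^2\le K+2Kd_i/\omega$. By (5) on $\mathbb C^n$,

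$$\|\bar H^{-1}q\|_W^2\lesssim\|q\|^2/K\lesssim Kd_i/\omega^2 .$$

Both squared norms are $\lesssim\omega_i+\omega_i^2/\omega$. With (7),

$$\|\bar H^{-1}\mathbf e_i\|_W^2\lesssim\frac{\omega_i\,\omega(\omega+\omega_i)}{(\omega^2+\omega_i^2)^2},$$

which implies (6). ∎

These lemmas give the first main result.

**Theorem 1.** There is an absolute constant $M$ with the following property. Let $\mathcal G$ be connected with weights in $(0,1]$, and draw $p$ by the four-scale rule. For every fixed $\ell\in[0,h_0]^{\mathcal E}$, with probability at least $1-\delta$, system (1) reaches average consensus at rate $\min\{1,\lambda_2\}/M$ under $\tau=p+\ell+\xi\mathbf 1$, simultaneously for all $\xi\in[0,h_0]$.

*Proof.* By Lemmas 1 and 4 and complex conjugation, $\bar H(s)$ is invertible on $\mathcal X$ whenever $\operatorname{Re}s\ge-2r$. On $\mathcal X$, define

$$X(s,\xi)=\bar H(s)^{-1}\big(H_{p+\ell+\xi\mathbf 1}(s)-\bar H(s)\big).$$

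This is analytic in $s$ and $\xi$, and $H_{p+\ell+\xi\mathbf 1}=\bar H(I+X)$.

*Step 1: a pointwise moment bound.* Put $R=20(d+1)$ and $\varepsilon=\min\{h_0,1/R\}$. Let $\mathcal D\subset\mathbb C^2$ be the set where

$$-2r\le\operatorname{Re}s\le0,\qquad |\operatorname{Im}s|\le R+1,\qquad \operatorname{dist}(\xi,[0,h_0])\le\varepsilon .$$

Fix a point of $\mathcal D$. By conjugation we may assume $\operatorname{Im}s\ge0$. The numbers $\zeta_e=\mathrm e^{-(\ell_e+\xi)s}$ satisfy $|\zeta_e|\lesssim1$ and $|\zeta_e-1|\lesssim h_0|s|$. We have $X=A_0+\sum_e\tilde z_eA_e$, with

$$A_0=\bar H^{-1}\sum\nolimits_ea_e(\zeta_e-1)y_eb_eb_e^T,\qquad A_e=a_e\zeta_e\bar H^{-1}b_eb_e^T .$$

We apply Lemma 3 in the space $(\mathcal X,\|\cdot\|_W)$. By (a), Cauchy–Schwarz and (5), $\|A_0\|\lesssim1/M$. By (b) and $a_e\le1$,

$$ku^2\sum\nolimits_e\|A_ex\|_W^2\lesssim M^{-1}\sum\nolimits_ea_ew_e|b_e^Tx|^2\le M^{-1}\|x\|_W^2 .$$

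For vectors $x$ and $v_e$, use $|b_e^Tv_e|^2\le2\|v_e\|_W^2/\beta$ and (c) to obtain

$$\sqrt k\,\kappa\Big|x^*\sum\nolimits_ea_e\zeta_eb_eb_e^Tv_e\Big|\lesssim M^{-1/2}\|x\|_W\Big(\sum\nolimits_e\|v_e\|_W^2\Big)^{1/2}.$$

The map $(v_e)\mapsto\sum_eA_ev_e$ has norm $\|\sum_eA_eA_e^*\|^{1/2}$. So (5) bounds the last term of $\Lambda$ by $CM^{-1/2}$, and altogether $\Lambda^2\le C/M$.

The condition number of $W$ is $\lesssim n/r$. For the Euclidean Frobenius norm on $\mathcal X$, it follows that

$$\mathbb E\|X(s,\xi)^k\|_F^2\lesssim n^2r^{-1}(C/M)^k\qquad\text{on }\mathcal D. \tag{8}$$

*Step 2: all frequencies and offsets at once.* Let

$$\mathcal D_0=\{(-r+\mathrm j\omega,\xi):|\omega|\le R,\ 0\le\xi\le h_0\}.$$

The bidisc with radii $r$ and $\varepsilon$ around any point of $\mathcal D_0$ lies in $\mathcal D$. The entries of $X^k$ are analytic, so the mean value inequality gives

$$\sup_{\mathcal D_0}\|X^k\|_F^2\le\frac1{\pi^2r^2\varepsilon^2}\int_{\mathcal D}\|X^k\|_F^2 .$$

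The volume of $\mathcal D$ is $\lesssim rRh_0\varepsilon$, and $h_0/\varepsilon\le R\lesssim n$. By (8),

$$\mathbb E\sup_{\mathcal D_0}\|X^k\|_F^2\le CM^2(C/M)^k\,n^4\gamma^{-2}.$$

Now fix $M$ so large that $CM^2(C/M)^k\le\mathrm e^{-4k}$ for all $k\ge3$. The right side is then at most $\delta$. By Markov's inequality, with probability at least $1-\delta$ we have $\|X^k\|<1$ on all of $\mathcal D_0$.

*Step 3: the whole half plane.* Let $\xi\in[0,h_0]$ and $\operatorname{Re}s\ge-r$. Then $|\mathrm e^{-\tau_es}|\le2$ and $|y_e|\le2$. For $|s|\ge R$, this gives $\|X\|\le8d/(|s|-4d)<1$.

On the event of Step 2, the maximum principle on $\{\operatorname{Re}s\ge-r,\ |s|\le R\}$ now yields $\|X^k\|<1$ throughout the half plane $\operatorname{Re}s\ge-r$. Hence $I+X$ is invertible there, and so is $H_{p+\ell+\xi\mathbf 1}$ on $\mathcal X$. ∎

The delay-embedded signed Laplacian $\widehat L_\tau$ of [1] assigns the weight $-a_e$ to every link with $\tau_e\lambda_{\max}\ge\pi$. The next corollary shows that consensus is possible even when this applies to all links.

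**Corollary 1.** Every connected unit-weight graph with $d\ge C\ln n$ has a delay profile with

$$\min_e\tau_e\ge\frac c{\sqrt{d\ln n}}\qquad\text{and}\qquad \widehat L_\tau=-L_0$$

under which (1) reaches average consensus at rate $c\min\{1,\lambda_2\}$.

*Proof.* Apply Theorem 1 with $\delta=1/n$, $k\asymp\ln n$ and $\ell=h_0\mathbf 1$. Then $h_0\asymp1/\sqrt{d\ln n}$, and $h_0\lambda_{\max}\gtrsim\sqrt{d/\ln n}$. This exceeds $\pi$ when $C$ is large. ∎

## IV. The random-phase Laplacian

For $z\in\mathbb C^{\mathcal E}$, put $L(z)=\sum_ea_ez_eb_eb_e^T$. We first show that deterministic waits cannot change the order of the threshold.

**Proposition 1.** If a fixed $p$ gives average consensus under $p+\ell$ for all $\ell\in[0,h]^{\mathcal E}$, then $h<2\pi/\lambda_{\max}$.

*Proof.* Otherwise, each $\ell_e$ can be chosen so that $\mathrm e^{-\mathrm j\lambda_{\max}(p_e+\ell_e)}=-\mathrm j$. Then $H_{p+\ell}(\mathrm j\lambda_{\max})=\mathrm j(\lambda_{\max}I-L_0)$, which is singular on $\mathcal X$. ∎

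The assumption that the latencies do not depend on the draw is therefore essential in Theorem 1.

### A. Analysis based on the spectral radius

The following is the classical frequency-sweeping argument.

**Lemma 5.** Let $\omega_0>0$ and $z_e=\mathrm e^{-\mathrm j\omega_0\tau_e}$. If $\rho(L(z))\ge\omega_0$, then consensus fails under $\tau+\xi\mathbf 1$ for some $\xi\in[0,2\pi/\omega_0]$.

*Proof.* The spectral radius of $\sum_ea_e\mathrm e^{-\mathrm j\omega\tau_e}b_eb_e^T$ is continuous in $\omega$ and at most $2d$. So at some $\omega\ge\omega_0$, this matrix has an eigenvalue $\lambda$ with $|\lambda|=\omega$. Its eigenvector lies in $\mathcal X$. Choose $\xi\in[0,2\pi/\omega]$ with $\mathrm e^{-\mathrm j\omega\xi}\lambda=-\mathrm j\omega$. Then $H_{\tau+\xi\mathbf 1}(\mathrm j\omega)$ is singular on $\mathcal X$. ∎

We next use Vesentini's theorem [16]: if $A(w)$ is an analytic matrix function, then $\ln\rho(A(w))$ is subharmonic or identically $-\infty$. The grouping argument in the proof is that of Montgomery-Smith [17].

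**Lemma 6.** Let all weights be one, let $0<\delta\le1/n$, and put $m=\min\{d,\ln(1/\delta)\}$. If the $z_e$ are independent and uniform on the unit circle, then

$$\mathbb P\big(\rho(L(z))\ge c\sqrt{dm}\big)>\delta .$$

*Proof.* Write $\rho=\rho(L(z))\le2d$. For $F\subset\mathcal E$, let $L_F$ be the part of $L(z)$ that comes from $F$. Averaging over the other variables one at a time, Vesentini's theorem gives

$$\mathbb E[\ln\rho\mid(z_e)_{e\in F}]\ge\ln\rho(L_F). \tag{9}$$

*Case 1: $m\ge3584$.* Let $F$ be the set of links at a node of degree $d$. Put $S=\sum_{e\in F}z_e$ and $q=\lfloor m/7\rfloor\ge512$.

Split $F$ into $q$ groups, each with at least $d/(2q)$ links. For a group of size $N$, the sum $V$ of the real parts is symmetric, with $\mathbb EV^2=N/2$ and $\mathbb EV^4\le3N^2/4$. The Paley–Zygmund inequality gives $\mathbb P(V\ge\sqrt N/2)\ge1/24$. Hence, with probability at least $24^{-q}\ge\mathrm e^{-m/2}\ge\sqrt\delta$,

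$$|S|\ge\sqrt{dq/8}\ge8\sqrt d . \tag{10}$$

Suppose (10) holds. Any solution $\lambda$ with $|\lambda|>1$ of

$$\lambda=S+\sum_{e\in F}\frac{z_e^2}{\lambda-z_e}$$

is an eigenvalue of $L_F$. Its eigenvector equals $1$ at the center, $z_e/(z_e-\lambda)$ at the other end of each $e\in F$, and $0$ elsewhere.

On the disc $|\lambda-S|\le|S|/2$, the sum has modulus at most $\sqrt d/3<|S|/2$. By Rouché's theorem, the disc contains a solution. Therefore

$$\rho(L_F)\ge x:=\sqrt{dq/32}\ge4\sqrt d .$$

By (9) and Jensen's inequality, the conditional mean of $\rho$ is at least $x$. Since $\rho\le2d$, the conditional probability that $\rho\ge x/2$ is at least $x/(4d)\ge d^{-1/2}$. This exceeds $\sqrt\delta$, because $d<n\le1/\delta$. Thus $\mathbb P(\rho\ge x/2)>\delta$, and $x\asymp\sqrt{dm}$.

*Case 2: $m<3584$.* Since $d<1/\delta$, the degree $d$ is bounded by an absolute constant. Take $F$ to be a single link, so that $\rho(L_F)=2$. By (9), the nonnegative variable $\ln(2d/\rho)$ has mean at most $\ln d$. Markov's inequality gives $\mathbb P(\rho\ge(2d)^{-3})\ge3/4>\delta$, which proves the claim after decreasing $c$. ∎

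**Theorem 2 (Square-root law).** For every connected unit-weight graph and every $0<\delta\le1/n$,

$$h^*(\mathcal G,\delta)\asymp\frac1{\min\{d,\sqrt{d\ln(1/\delta)}\}} .$$

*Proof.* The denominator equals $\sqrt{dm}$, with $m$ as in Lemma 6.

*Lower bound.* If $\ln(1/\delta)\ge d$, use $p=0$ and Remark 1. Otherwise apply Theorem 1. Since $\gamma\ge n^{-2}$ and $n\le1/\delta$, we may take $k\asymp\ln(1/\delta)$, and then $h_0\asymp1/\sqrt{dm}$.

*Upper bound.* Fix any rule, and suppose that $\omega_0:=4\pi/h\le c\sqrt{dm}$, with $c$ from Lemma 6. Draw $\ell$ uniformly from $[0,h/2]^{\mathcal E}$, independently of $p$. For every value of $p$, the numbers $\mathrm e^{-\mathrm j\omega_0(p_e+\ell_e)}$ are independent and uniform on the unit circle.

By Lemmas 5 and 6, with probability greater than $\delta$, consensus fails under $p+\ell+\xi\mathbf 1$ for some $\xi\in[0,h/2]$. By Fubini's theorem, the same is true for some fixed $\ell$. So the rule does not tolerate $h$ with risk $\delta$. ∎

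Theorem 2 interpolates between the classical order $1/d$, which is optimal when $\delta\le\mathrm e^{-d}$, and a square-root dependence on the degree. It also shows that, up to constants, the topology enters only through the largest hub.

### B. Analysis based on a sensitivity integral

The upper bound above used the common offset. The next theorem shows that the square root persists without it. The proof uses a weighted form of Bode's sensitivity integral for systems with delay; compare [18].

**Theorem 3.** Let $\mathcal G$ be a connected unit-weight graph with $n$ larger than an absolute constant. Suppose that, for every $\ell\in[0,h]^{\mathcal E}$, a waiting rule gives average consensus under $p+\ell$ with probability at least $1-n^{-3}$. Then

$$h\lesssim\frac{\ln n}{\min\{d,\sqrt{d\ln n}\}} .$$

*Proof.* Let $\chi=c\min\{d,\sqrt{d\ln n}\}$ be the level in Lemma 6 for $\delta=1/n$. Put $N=\lceil\ln n\rceil$, and let $B$ be a large absolute constant. The hypothesis persists when $h$ is decreased, so it suffices to rule out $h=BN/\chi$.

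Let each $\ell_e$ be $h/2$ plus a sum of $N$ independent uniform variables on $[0,h/(2N)]$, independently over the links and of $p$. The event $\mathcal A$ of consensus under $p+\ell$ has probability at least $1-n^{-3}$. Define

$$\Phi(s)=\det(H_{p+\ell}(s)/s),\qquad v(\omega)=\ln|\Phi(\mathrm j\omega)|\le U(\omega):=n\ln(1+2d/|\omega|).$$

Let $J=[\chi/8,3\chi/8]$, and let $\psi(\omega)=(\sin w)/w$ with $w=B(\omega/\chi-1/4)/4$.

*An upper bound on $\mathcal A$.* On $\mathcal A$, the function $\Phi$ has no zeros in the closed right half plane, and its only pole is at the origin. All delays are at least $h/2$. So for large $|s|$, a branch of $\log\Phi$ is $O(\mathrm e^{-h\operatorname{Re}s/2}/|s|)$.

For $1\le l\le N$, we have $\psi(-\mathrm js)^{2l}=O(\mathrm e^{h\operatorname{Re}s/2}/|s|^2)$. Apply Cauchy's theorem to the product, noting that the singularity at the origin is only logarithmic. Taking real parts gives

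$$\int_{\mathbb R}v\,\psi^{2l}\,d\omega=0 .$$

The case $l=1$ gives $\int|v|\psi^2\le2\int U\psi^2\lesssim\chi n\ln n$. Outside $J$ we have $|\psi|\le32/B$. For large $B$, the case $l=N$ therefore gives

$$\int_Jv\,\psi^{2N}d\omega\le C(32/B)^{2N-2}\chi n\ln n\le\chi n^{-3}\qquad\text{on }\mathcal A. \tag{11}$$

*A lower bound in expectation.* Fix $\omega\in J$. Given $p$, the $l$-th Fourier coefficient of the law of $\mathrm e^{-\mathrm j\omega(p_e+\ell_e)}$ has modulus at most $(32/(B|l|))^N$ for $l\ne0$. For large $B$, the joint density of these phases relative to the uniform law is therefore at most $1+n^{-3}$.

Under the uniform law, average over a common rotation of the phases. Jensen's formula and Lemma 6 give

$$\mathbb E_{\rm unif}\,v=\mathbb E\sum\nolimits_i\ln^+\frac{|\lambda_i(L(z))|}{\omega}\ge\frac{\ln(8/3)}n .$$

Since $U-v\ge0$, and $U\lesssim n\ln n$ on $J$, for large $n$ we obtain

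$$\mathbb E[\mathbb 1_{\mathcal A}v]\ge(1-n^{-3})U-(1+n^{-3})(U-\mathbb E_{\rm unif}\,v)\ge\frac1{2n}.$$

Finally, $\int_J\psi^{2N}d\omega\gtrsim\chi/(B\sqrt N)$. Integrating the last display against $\psi^{2N}$ contradicts (11) for large $n$. ∎

## V. Examples

The following comparisons are analytic. In both, $h\asymp1/\sqrt{d\ln n}$ is the latency tolerated by the four-scale rule with $\delta=1/n$.

### A. Waiting versus scaling the weights

Consider a connected unit-weight graph with $\lambda_2\le1$ and $d\ge C\ln n$. To tolerate $h$ without waits by a uniform rescaling, the weights must be multiplied by $O(\sqrt{(\ln n)/d})$. The rate at zero latency drops by the same factor. With the four-scale rule, the rate stays at least $\lambda_2/M$.

This advantage need not persist when $\lambda_2$ is large. On the complete graph, rescaling gives a rate of order $1/h$, which is better than the rate guaranteed by Theorem 1.

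### B. Waiting versus arbitrary reweighting of a star

The unit-weight star with $n\ge3$ nodes has $\lambda_2=1$ and $\lambda_{\max}=n$. The four-scale rule tolerates $h\asymp1/\sqrt{n\ln n}$ at a rate independent of $n$.

Now give the star arbitrary positive weights and use no waits. The test vectors $\mathbf e_i-\mathbf 1/n$ show that $\lambda_2\le\frac n{n-1}d_i\le\lambda_{\max}$ for every node. Comparing the lightest leaf with the center gives $\lambda_2\le\lambda_{\max}/(n-1)$. Tolerating $h$ requires $\lambda_{\max}<\pi/(2h)$, so the rate at zero latency is $O(\sqrt{(\ln n)/n})$. Waiting thus beats every positive reweighting in worst-case rate, by a factor of order at least $\sqrt{n/\ln n}$.

## VI. Conclusion

On connected unit-weight graphs, random intentional delays move the latency threshold from order $1/d$ to order $1/\min\{d,\sqrt{d\ln(1/\delta)}\}$ for every risk $\delta\le1/n$. No waiting rule does better in the sense of Definition 1. Three questions remain open: the exact order for widely varying weights, the exact order when the latencies are known to the designer, and whether the factor $\ln n$ in Theorem 3 can be removed.

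## References

[1] Y. Song, M. Xue, J. Hou, Y. Lu and Q. Liu, "Consensusability of continuous-time multi-agent systems with unbounded heterogeneous constant delays: A signed Laplacian perspective," arXiv:2608.15133, 2026.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] P.-A. Bliman and G. Ferrari-Trecate, "Average consensus problems in networks of agents with delayed communications," *Automatica*, vol. 44, 2008.

[4] D. Hunt, B. K. Szymanski and G. Korniss, "Network coordination and synchronization in a noisy environment with time delays," *Phys. Rev. E*, vol. 86, 2012.

[5] A. N. Montanari, A. E. D. Barioni, C. Duan and A. E. Motter, "Optimal flock formation induced by agent heterogeneity," arXiv:2504.12297, 2025.

[6] Q. Ma and S. Xu, "Intentional delay can benefit consensus of second-order multi-agent systems," *Automatica*, vol. 147, 2023.

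[7] F. M. Atay, "Distributed delays facilitate amplitude death of coupled oscillators," *Phys. Rev. Lett.*, vol. 91, 2003.

[8] W. Michiels, C.-I. Morărescu and S.-I. Niculescu, "Consensus problems with distributed delays, with application to traffic flow models," *SIAM J. Control Optim.*, vol. 48, 2009.

[9] V. K. Jirsa and M. Ding, "Will a large complex system with time delays be stable?" *Phys. Rev. Lett.*, vol. 93, 2004.

[10] C. Masoller and A. C. Martí, "Random delays and the synchronization of chaotic maps," *Phys. Rev. Lett.*, vol. 94, 2005.

[11] B. Mohar, "Eigenvalues, diameter, and mean distance in graphs," *Graphs Combin.*, vol. 7, 1991.

[12] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[13] C. Bordenave, P. Caputo, D. Chafaï and K. Tikhomirov, "On the spectral radius of a random matrix: An upper bound without fourth moment," *Ann. Probab.*, vol. 46, 2018.

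[14] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[15] U. Haagerup and G. Pisier, "Bounded linear operators between C*-algebras," *Duke Math. J.*, vol. 71, 1993.

[16] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.*, ser. 4, vol. 1, 1968.

[17] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, vol. 109, 1990.

[18] J. S. Freudenberg and D. P. Looze, "A sensitivity tradeoff for plants with time delay," *IEEE Trans. Autom. Control*, vol. 32, 1987.
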